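# ON THE EXACT MINIMAX EFFICIENCY OF DATA-DRIVEN SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

Oracle inequalities bound from above the maximal risk of a smoothing spline with a data-driven parameter. For Gaussian regression with a regular design, we prove an asymptotic lower bound valid for every choice of the parameter, and show that unbiased risk estimation attains it. On the Sobolev ball of the spline's own order $m$, the resulting constant equals the classical one for $m=1$ and is strictly smaller for $m\ge2$. The best efficiency of a cubic spline is $0.9236\ldots$, while that of convex combinations of cubic splines lies between $0.966$ and $0.980$. For balls of smoothness $s<2m$, defined through the Reinsch–Demmler basis, we also describe the least favorable spectra. Apart from one borderline value of $s$, they consist of a single frequency, of frequencies decaying exponentially, or of frequencies decaying root-exponentially at an explicit rate.

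Key words: splines, lower bound, oracle inequality, minimax efficiency, least favorable spectrum, aggregation.

2020 Mathematics Subject Classification: Primary 62G08, 62C20; secondary 62G20.

## 1. Introduction and Main Results

Smoothing splines were in use long before anyone knew how they compare with the best possible estimator. The usual answer is that the cubic spline with the best nonrandom parameter has a maximal risk about $8.3\%$ above the minimax risk [3]. In practice the parameter is chosen from the data. The estimator is then nonlinear, and this computation gives no lower bound for it. Our goal is to find how efficient a data-driven spline can be.

We observe
$$Y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i\in[0,1]$ are distinct and the $\varepsilon_i$ are independent standard normal variables. For an integer $m\ge1$, the spline $\hat f_\alpha$ minimizes
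$$\frac1n\sum_{i=1}^n[Y_i-f(X_i)]^2+\alpha\int_0^1[f^{(m)}(x)]^2dx,$$
and $S_\alpha$ is its smoothing matrix. The risk is $R(\hat f,f)=n^{-1}\sum_i\mathbf E[\hat f(X_i)-f(X_i)]^2$. Unbiased risk estimation and truncated generalized cross validation select
$$\hat\alpha=\arg\min_\alpha\{\|\mathbf Y-S_\alpha\mathbf Y\|^2+2\sigma^2\operatorname{tr}S_\alpha\},\qquad \hat\alpha_G=\arg\min_{\operatorname{tr}S_\alpha\le\sqrt n}\frac{\|\mathbf Y-S_\alpha\mathbf Y\|^2}{(1-\operatorname{tr}S_\alpha/n)^2}.$$
Cao and Golubev [2] proved that, for all $f$ and $\gamma\in(0,1)$,
$$R(\hat f_{\hat\alpha},f)\le\frac1{1-\gamma}\Big\{\inf_\alpha R(\hat f_\alpha,f)+\frac{C\sigma^2}{n\gamma}\Big\}.\tag{1}$$
They proved the same for $\hat\alpha_G$, with the infimum restricted to $\operatorname{tr}S_\alpha\le\sqrt n$ and multiplied by $(1-n^{-1/2})^{-2}$.

Let $\varphi_k$ be the Reinsch–Demmler basis [5] of natural splines. It is orthonormal for the empirical measure of the design and diagonalizes the penalty, with eigenvalues $0=\lambda_1=\dots=\lambda_m<\lambda_{m+1}\le\dots\le\lambda_n$. Put $\theta_k=n^{-1}\sum_if(X_i)\varphi_k(X_i)$ and, for $0<s<2m$,
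$$\mathbb W^s(L)=\Big\{f:\sum_k\lambda_k^{s/m}\theta_k^2\le L\Big\},\qquad r_n(\hat f)=\sup_{f\in\mathbb W^s(L)}R(\hat f,f).$$
For $s=m$ this is, on the design points, exactly the ball $\int[f^{(m)}]^2\le L$ considered in [2]. We fix $m,s,L,\sigma$ and assume that the design is *regular*: for some $c>0$,
$$\lambda_k^{1/(2m)}/k\to c\qquad\text{as }k\to\infty,\ k/n\to0.\tag{2}$$
This holds for equidistant points and for the quantiles of any continuous positive density on $[0,1]$ (see Section 2.1). The effective dimension and the rate are
$$d_n=\Big(\frac{nL}{c^{2s}\sigma^2}\Big)^{1/(2s+1)},\qquad\psi_n=\frac{\sigma^2d_n}n.$$

The constants come from a limiting problem. A *spectrum* is a measure $\mu$ on $(0,\infty)$ whose *energy* $\int x^{2s}d\mu$ is at most one. For a filter $H:(0,\infty)\to[0,1]$, set
$$\mathcal R(H,\mu)=\int(1-H)^2d\mu+\int_0^\infty H^2dx.$$
Splines correspond to the filters $h_y(x)=[1+(x/y)^{2m}]^{-1}$. Their convex combinations correspond to $H_\nu=\int h_y\,\nu(dy)$, where $\nu$ is a probability measure. Define
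$$\rho_{\rm fix}=\inf_{y>0}\sup_\mu\mathcal R(h_y,\mu),\qquad\rho_{\rm sel}=\sup_\mu\inf_{y>0}\mathcal R(h_y,\mu),$$
$$\rho_{\rm av}=\inf_\nu\sup_\mu\mathcal R(H_\nu,\mu),\qquad\rho_P=\inf_H\sup_\mu\mathcal R(H,\mu).$$
Here $\rho_P\psi_n$ is Pinsker's asymptotic minimax risk [13], [14], so we call $\kappa_\bullet=\rho_P/\rho_\bullet$ the *efficiencies*.

**Theorem 1.** *Let $0<s<2m$ and let (2) hold. As $n\to\infty$,*
$$\inf_\alpha r_n(\hat f_\alpha)\sim\rho_{\rm fix}\psi_n,\qquad\inf_{\tilde\alpha}r_n(\hat f_{\tilde\alpha})\sim\rho_{\rm sel}\psi_n,\qquad\inf_{\tilde w}r_n\Big(\int\hat f_\alpha\,\tilde w(d\alpha)\Big)\sim\rho_{\rm av}\psi_n.$$
*The infima are over nonrandom parameters, data-driven parameters, and data-driven probability measures, respectively. The last two relations remain true if $\tilde\alpha$ and $\tilde w$ may also depend on $f$. Moreover, $r_n(\hat f_{\hat\alpha})\sim\rho_{\rm sel}\psi_n$, and the same holds for $\hat\alpha_G$ if $s>1/2$.*

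The first relation is classical and is included for comparison. Whether the first two constants coincide depends on
$$\Delta=(2s+1)\Big(1-\frac s{2m}\Big)^2.$$

**Theorem 2.** *Let $0<s<2m$.*

(i) *We have $\rho_{\rm sel}=\rho_{\rm fix}$ if $\Delta\le1$, and $\rho_{\rm sel}<\rho_{\rm fix}$ if $\Delta>1$.*

(ii) *We have*
$$\rho_{\rm fix}/\rho_{\rm sel}\le\big(1+\tfrac1{2s}\big)^{2s/(2s+1)}\le e^{1/e},$$
*and for fixed $s$ the first bound is attained in the limit $m\to\infty$. If $s=m$, then $\rho_{\rm fix}/\rho_{\rm sel}\le(27/26)^{1/(2m+1)}$.*

(iii) *We have $\rho_P<\rho_{\rm av}\le\rho_{\rm sel}$. The last inequality is strict if $\Delta>1$.*

(iv) *For $s=m=2$, where $\kappa_{\rm fix}=(128/(45\pi))^{4/5}=0.92358\ldots$,*
$$0.92363<\kappa_{\rm sel}<0.92366,\qquad0.966<\kappa_{\rm av}<0.980.$$
*Efficiency above $0.966$ is attained by $0.9\hat f_\alpha+0.1\hat f_{81\alpha}$ with a suitable nonrandom $\alpha$.*

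A spectrum attaining the supremum in $\rho_{\rm sel}$ is called *least favorable*. Such spectra describe the asymptotically hardest regression functions for $\hat f_{\hat\alpha}$ (see the end of Section 2.3).

**Theorem 3.** *Let $0<s<2m$. A least favorable spectrum exists. If $\Delta\le1$, it is unique and has one atom. If $\Delta>1$, every least favorable spectrum has total mass $\rho_{\rm sel}$ and consists of infinitely many atoms $x_1>x_2>\dots$ tending to zero. In this case, as $j\to\infty$,*
$$\log\frac1{x_j}\asymp j\quad\text{if }s>m-\tfrac12,\qquad\quad\log\frac1{x_j}\sim\pi\sqrt{\frac{2j}{m(2m-2s-1)}}\quad\text{if }s<m-\tfrac12.$$

For the cubic spline, for instance, there is a single frequency when $s=3$, the frequencies decay exponentially when $s=2$, and $x_j=\exp\{-(\pi+o(1))\sqrt j\}$ when $s=1$.

**Remark 1.** Equation (9) of [2] identifies the efficiency of $\hat f_{\hat\alpha}$ and $\hat f_{\hat\alpha_G}$ for $s=m$ with that of the standard spline. Here $\Delta=(2m+1)/4$. If the latter efficiency has its classical value $\kappa_{\rm fix}$, the identity therefore holds for $m=1$ and fails for every $m\ge2$, in favor of the data-driven spline. The reason is that the hardest function for the best nonrandom spline has a single frequency, and for $m\ge2$ it is cheaper to discard this frequency than to estimate it. By Theorem 2 the correction is small. By Theorem 1 no other selection rule can increase the efficiency further.

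**Remark 2.** For $\Delta>1$ we have no closed formula for $\rho_{\rm sel}$; it is the value of the linear program in Lemma 1. We do not determine the decay of $x_j$ for $s=m-1/2$.

The constant $\kappa_{\rm fix}$ is studied in [3] and [9], following Speckman [15]. Inequalities like (1) go back to Kneip [11]. Their remainder was later reduced by exponential weighting [4], and to $C\sigma^2/n$ by $Q$-aggregation [1]. All these results bound the risk from above. The estimators of [1] and [4], applied to splines of a given order, are data-driven convex combinations. Theorems 1 and 2 show that no method of this kind attains Pinsker's constant.

For the convex class of all linear filters, the infimum and the supremum can be interchanged [6]. The spline family is not convex, and its oracle corresponds instead to a *randomized* smoothing parameter. The first bound in Theorem 2(ii) parallels the gain from randomization in rent-or-buy problems [10]. The saddle point of our game yields two analytic functions, each having double zeros opposite the double poles of the other. Analyticity gives discreteness, as it does for least favorable priors [8], and the argument principle locates the atoms. Root-exponential clustering is familiar from rational approximation [12], [16], although we use no result of that theory.

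## 2. Proofs

**2.1. Preliminaries.** Write $\beta=1/(2m)$, $\tau=s/m$, $u_0=1-\tau/2$, $h=h_1$, and
$$v=\int_0^\infty h^2dx=\frac{(1-\beta)\pi\beta}{\sin\pi\beta},\qquad g=\max_{x>0}\frac{[1-h(x)]^2}{x^{2s}}=u_0^{2-\tau}(1-u_0)^\tau.$$
The maximum is attained only at the point $x_*$ where $1-h(x_*)=u_0$. The letter $C$ denotes constants that may change from line to line.

For any filter, $\sup_\mu\mathcal R(H,\mu)=B+V$, where $B=\sup_xx^{-2s}[1-H(x)]^2$ and $V=\int H^2$. Optimizing over dilations of $H$ gives
$$\Gamma(B,V)=\min_{t>0}(Bt^{-2s}+Vt)=(2s+1)\big[B(V/2s)^{2s}\big]^{1/(2s+1)}.\tag{3}$$
Thus $\rho_{\rm fix}=\Gamma(g,v)$. Since $H\ge(1-\sqrt Bx^s)_+$, we also have $\rho_P=\Gamma\big(1,2s^2/[(s+1)(2s+1)]\big)$.

In the basis $\varphi_k$ the data are $Z_k=\theta_k+\varepsilon\xi_k$, where $\varepsilon^2=\sigma^2/n$ and the $\xi_k$ are independent standard normal. Put $\omega_k=\lambda_k^\beta/(cd_n)$ and $\alpha=(cd_ny)^{-2m}$. The ball becomes $\sum\omega_k^{2s}\theta_k^2\le\psi_n$, and the spline multiplies $Z_k$ by $h_y(\omega_k)$. A nonrandom filter, extended by $H(0)=1$, has risk
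$$R_n(H,\theta)=\sum_k[1-H(\omega_k)]^2\theta_k^2+\psi_n\int_0^{n/d_n}H^2(\omega_{\lceil xd_n\rceil})\,dx.\tag{4}$$
By (2) and the monotonicity of $\lambda_k$,
$$\omega_{\lceil xd_n\rceil}\to x\quad(x>0),\qquad\omega_k\ge\frac k{Cd_n}\quad(C\le k\le n).\tag{5}$$

Let us verify (2) for a continuous positive density $p$, when $X_i$ lies in the $i$th of $n$ consecutive intervals of $p$-mass $1/n$. Denote the empirical norm by $\|\cdot\|_n$ and the $L_2(p\,dx)$ norm by $\|\cdot\|_p$. Comparison with a step function and the Sobolev interpolation inequality give
$$\big|\|f\|_n-\|f\|_p\big|\le\frac Cn\|f'\|_{L_2}\le\frac{Ck}n\big(\|f\|_p+k^{-m}\|f^{(m)}\|_{L_2}\big).$$
Let $\Lambda_k$ be the eigenvalues of the penalty in $L_2(p\,dx)$. For $k>m$ and small $k/n$, the Courant–Fischer principle yields
$$|\lambda_k^{-1/2}-\Lambda_k^{-1/2}|\le C(k/n)(\Lambda_k^{-1/2}+k^{-m}).$$
Now (2) follows from Weyl's formula $\Lambda_k\sim(\pi k/\int p^\beta)^{2m}$.

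**2.2. The limiting game and its saddle points.** Let $\mathcal M_0$ be the set of finitely supported spectra of energy less than one. Let $\mathcal P$ be the weakly compact set of probability measures on $[0,\infty]$, with $h_0=0$ and $h_\infty=1$ on $(0,\infty)$. For $\nu\in\mathcal P$ put
$$B(\nu)=\sup_{x>0}x^{-2s}\int[1-h_y(x)]^2\nu(dy),\qquad V(\nu)=v\int y\,\nu(dy).$$
An atom of $\nu$ at $0$ or $\infty$ makes both $B(\nu)+V(\nu)$ and $\sup_\mu\mathcal R(H_\nu,\mu)$ infinite.

**Lemma 1.** *A least favorable spectrum exists, and*
$$\rho_{\rm sel}=\sup_{\mu\in\mathcal M_0}\inf_y\mathcal R(h_y,\mu)=\min_{\nu\in\mathcal P}[B(\nu)+V(\nu)],\qquad\rho_{\rm av}=\sup_{\mu\in\mathcal M_0}\min_{\nu\in\mathcal P}\mathcal R(H_\nu,\mu).$$

*Proof.* The measures $x^{2s}\mu(dx)$ form a vaguely compact set. The function $x^{-2s}[1-h_y(x)]^2$ vanishes at $0$ and $\infty$, because $0<s<2m$. Hence $\inf_y\mathcal R(h_y,\mu)$ is upper semicontinuous and attains its maximum.

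The minimax theorem [7] allows one to interchange a minimum over a compact convex set and a supremum over a convex set, provided the real payoff is convex and lower semicontinuous in the first variable and concave in the second. Apply it on $\mathcal P\times\mathcal M_0$ to the payoffs $\int\mathcal R(h_y,\mu)\nu(dy)$ and $\mathcal R(H_\nu,\mu)$. To make them finite, restrict $\nu$ to the compact convex set where the variance term is at most $\rho_{\rm fix}$; this changes none of the minima. Finally, for fixed $\nu$, the supremum of either payoff over $\mathcal M_0$ equals its supremum over all spectra. $\square$

Take any least favorable $\mu$ and any $\nu$ minimizing $B(\nu)+V(\nu)$, and write $B=B(\nu)$, $\rho=\rho_{\rm sel}$. Then
$$\rho\le\int\mathcal R(h_y,\mu)\,\nu(dy)\le B+V(\nu)=\rho.\tag{6}$$
Pass to the variables $a=x^{2m}$ and $b=y^{2m}$, keeping the names of the measures, and define
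$$F(z)=Bz^\tau-\int\frac{z^2}{(z+b)^2}\nu(db),\qquad G(z)=vz^\beta+\int\frac{a^2}{(z+a)^2}\mu(da)-\rho.\tag{7}$$
By the definitions of $B$ and $\rho$, and by equality in (6),
$$F,G\ge0\text{ on }(0,\infty),\qquad F=0\text{ on }\operatorname{supp}\mu,\qquad G=0\text{ on }\operatorname{supp}\nu,\tag{8}$$
where the supports are taken in $(0,\infty)$. Both functions are analytic off $(-\infty,0]$ and tend to infinity as $z\to+\infty$. Consequently *both supports are bounded and can accumulate only at zero*. The zeros in (8) are at least double.

**Lemma 2.** *If $\Delta\le1$, then $\rho_{\rm sel}=\rho_{\rm fix}$, and the least favorable spectrum is a unique point mass.*

*Proof.* Let $y_0$ minimize $gy^{-2s}+vy$. Let $\mu_0$ be the point mass of energy one at $x_*y_0$, with total mass $M$, and put $J(y)=\mathcal R(h_y,\mu_0)$. Since $J(y)\le gy^{-2s}+vy$ with equality at $y_0$,
$$J'(y_0)=0,\qquad J(y_0)=\rho_{\rm fix}=(2s+1)gy_0^{-2s}=\Delta M,\qquad J(0+)=M.$$
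Also,
$$J'(y)=v-\mathrm{const}\cdot\frac{y^{2m-1}}{[(x_*y_0)^{2m}+y^{2m}]^3}.\tag{9}$$
The fraction is strictly unimodal and vanishes at $0$ and $\infty$. So $J$ has at most two critical points and exceeds $M$ at the first. If $\Delta\le1$, then $y_0$ is the second one and is a global minimizer. Hence $\rho_{\rm sel}=\rho_{\rm fix}$, and the point mass at $y_0$ is an optimal $\nu$. Its function $F$ has only one positive zero, so (6) and (8) give uniqueness. $\square$

**Lemma 3.** *If $\Delta>1$, then $\mu$ and $\nu$ have infinitely many atoms, and $\mu$ has total mass $\rho$.*

*Proof.* Suppose that $\operatorname{supp}\nu$ has a least point $b_*>0$. For $a\in\operatorname{supp}\mu$, the equations $F(a)=F'(a)=0$ give
$$\int\frac{a^2}{(a+b)^2}\Big[\frac{2b}{a+b}-\tau\Big]\nu(db)=0.$$
The bracket increases in $b$. Therefore $u(a):=a/(a+b_*)\ge u_0$ on $\operatorname{supp}\mu$.

In particular, $\mu$ has finite mass $M$, and
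$$G(z)=q+vz^\beta-\int\Big[1-\frac{a^2}{(z+a)^2}\Big]\mu(da),\tag{10}$$
where $q=M-\rho=G(0+)\ge0$. It follows that
$$0=G(b_*)-2mb_*G'(b_*)=q+\int(1-u)(4mu^2-u-1)\,d\mu.$$
At $u=u_0$ the integrand equals $\Delta-1>0$, so it is positive throughout $[u_0,1)$. This is a contradiction.

Thus the zeros of $G$ accumulate at zero. Monotone convergence in (7) shows that $\mu$ has mass $\rho$, so (10) holds with $q=0$. If $\mu$ had finitely many atoms, we would have $G(z)=vz^\beta+O(z)>0$ near zero, which is impossible. $\square$

We record that the contradiction above applies to any two nonzero measures satisfying (8), with $F$ given by (7) and $G$ by (10), $q\ge0$.

**2.3. Proof of Theorem 1.** Fix $\mu\in\mathcal M_0$. For each atom $x$ of $\mu$, put $\theta_{\lceil xd_n\rceil}^2=\psi_n\mu\{x\}$, and set the other coefficients to zero. By (5), this signal belongs to the ball for large $n$.

If $\nu_n\to\nu$ in $\mathcal P$, the monotone functions $H_{\nu_n}$ converge to $H_\nu$ locally uniformly on $(0,\infty)$. Hence (4), (5), and Fatou's lemma give
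$$\liminf\psi_n^{-1}R_n(H_{\nu_n},\theta)\ge\mathcal R(H_\nu,\mu).\tag{11}$$
For nonrandom parameters, pass to a subsequence along which $y_n$ converges in $[0,\infty]$ and take the supremum over $\mu$. This gives the first lower bound.

Next, for every nonincreasing filter $H$, summation by parts yields
$$\sum_kH^2(\omega_k)(1-\gamma-\xi_k^2)\le\zeta_\gamma:=\max_{0\le N\le n}\sum_{k\le N}(1-\gamma-\xi_k^2).$$
This random walk has negative drift and increments bounded above, so $\mathbf E\zeta_\gamma$ is bounded in $n$. Expanding the loss, we obtain simultaneously for all such $H$
$$\sum_k[H(\omega_k)Z_k-\theta_k]^2\ge(1-\gamma)R_n(H,\theta)-\varepsilon\sum_k|\theta_k\xi_k|-\varepsilon^2\zeta_\gamma.$$
The last two terms have expectation $O(\varepsilon\sqrt{\psi_n}+\varepsilon^2)=o(\psi_n)$.

Thus any random choice from a family of nonincreasing filters has risk at least $(1-\gamma)\inf_HR_n(H,\theta)-o(\psi_n)$, the infimum being over that family. Apply (11) along convergent subsequences of near-minimizers, first among point masses and then in all of $\mathcal P$. Let $\gamma\to0$ and take the supremum over $\mathcal M_0$. Lemma 1 gives the other two lower bounds.

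For the upper bounds, replace $y$ by $\min(y,T)$ in a measure $\nu$. This does not increase either variance term. It increases $B(\nu)$ by at most $gT^{-2s}$, and $\sup_xx^{-s}[1-H_\nu(x)]$ by at most $\sqrt gT^{-s}$. It therefore suffices to consider measures on $(0,T]$.

For these, (4), (5), and dominated convergence give
$$\sup_\theta R_n(H_\nu,\theta)\le\psi_n\Big[\sup_\mu\mathcal R(H_\nu,\mu)+o(1)\Big],$$
$$\sup_\theta\inf_{y\le T}R_n(h_y,\theta)\le\sup_\theta\int R_n(h_y,\theta)\nu(dy)\le\psi_n[B(\nu)+V(\nu)+o(1)].$$
The first inequality settles nonrandom splines and averages. The second, together with Lemma 1 and (1) for $\gamma=d_n^{-1/2}$, settles $\hat\alpha$. For $y\le T$ we have $\operatorname{tr}S_\alpha=O(d_n)$, which is $o(\sqrt n)$ if $s>1/2$. The same argument then applies to $\hat\alpha_G$. $\square$

Suppose now that $f_n\in\mathbb W^s(L)$ and $R(\hat f_{\hat\alpha},f_n)\sim\rho_{\rm sel}\psi_n$. Let $\mu$ be a vague limit point of $\psi_n^{-1}\sum_{k>m}\theta_k^2\delta_{\omega_k}$. Along the corresponding subsequence, $\psi_n^{-1}R_n(h_y,\theta)\to\mathcal R(h_y,\mu)$ for every $y>0$. By (1), $\mu$ is least favorable.

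**2.4. Proof of Theorem 2.** (i) The case $\Delta\le1$ is Lemma 2. If $\rho_{\rm sel}=\rho_{\rm fix}$, then a point mass is an optimal $\nu$, and Lemma 3 excludes this for $\Delta>1$.

(ii) For every $y>0$ we have $B(\nu)\ge gy^{-2s}\nu[0,y]$. Writing $B(\nu)=gt^{-2s}$, we get
$$V(\nu)\ge v\int_0^t[1-(y/t)^{2s}]\,dy=\frac{2s}{2s+1}vt.$$
So $\rho_{\rm sel}\ge\Gamma(g,2sv/(2s+1))$, which is the first bound. That bound has the form $w^{1/w}$ and is therefore at most $e^{1/e}$.

For the measure with $\nu[0,y]=y^{2s}$ on $[0,1]$, we have $V(\nu)=2sv/(2s+1)$ and $B(\nu)\le\int_0^\infty h^2(y)\,d(y^{2s})$. This integral and $g$ both tend to one as $m\to\infty$, which proves sharpness.

Now let $s=m$ and put $\varkappa=\rho_{\rm fix}/\rho_{\rm sel}$. By (i) we may assume $m\ge2$. Consider the selection game with variance term $v'y$ and energy bound $\mathcal E$. By scaling, and since $g=1/4$, its value is
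$$\frac{2m+1}\varkappa\Big[\frac{\mathcal E}4\Big(\frac{v'}{2m}\Big)^{2m}\Big]^{1/(2m+1)}.\tag{12}$$
For $v'=2m$, the measure $4\delta_1$ has the risk curve $J(y)=4h^2(y)+2my$. As in (9), this curve increases, decreases to $J(1)=2m+1$, and increases again. It is concave for $y^{2m}\le(2m-1)/(4m+1)$.

Choose $y_1$ with $y_1^{2m}\le1/10$ and $J(y_1)\ge2m+1$. Then
$$J(y)\ge2m+1\quad(y\ge y_1),\qquad J(y)\ge4+(2m-3)y/y_1\quad(y\le y_1).$$
Let $\mu'$ be least favorable for $v'=(2m-3)/y_1$, with its energy chosen so that the value is $2m-3$. By (12), this energy is $4\varkappa^{2m+1}Q$, where
$$Q=\frac{2m-3}{2m+1}\Big(\frac{2m\,y_1}{2m+1}\Big)^{2m}\le\frac{y_1^{2m}}e.$$
For $v'=2m$, the risk curve of $4\delta_1+\mu'$ is everywhere at least $2m+1$. Using (12) again, we get $\varkappa^{2m+1}\le1+\varkappa^{2m+1}Q$, that is,
$$\varkappa^{2m+1}\le(1-Q)^{-1}.\tag{13}$$
The choice $y_1^{2m}=1/10$ is admissible, because $J(y_1)\ge4/1.21+2m-\log10>2m+1$. It gives $Q<1/27$.

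(iii) Jensen's inequality gives $\sup_\mu\mathcal R(H_\nu,\mu)\le B(\nu)+V(\nu)$. For an optimal $\nu$ it is strict in the variance term unless $\nu$ is a point mass. With Lemma 3, this proves the comparison with $\rho_{\rm sel}$.

For the lower bound, dilate an average $H=H_\nu$ with finite maximal risk so that its bias constant is $g$. Then $H(x)\ge1-\sqrt gx^s$, and in particular $H(x_*)\ge h(x_*)$. For $x>x_*$ we have $h_y(x)=\Psi(h_y(x_*))$, where
$$\Psi(w)=\frac w{w+(x/x_*)^{2m}(1-w)}$$
is increasing and convex. Jensen's inequality gives $H(x)\ge\Psi(H(x_*))\ge h(x)$. Hence
$$\rho_{\rm av}\ge\Gamma(g,v_-),\qquad v_-=\int_0^{x_*}(1-\sqrt gx^s)^2dx+\int_{x_*}^\infty h^2dx.\tag{14}$$
Since $h(x)>(1-\sqrt gx^s)_+$ for $x>x_*$, this bound exceeds $\rho_P$.

(iv) Here $g=1/4$, $x_*=1$, and $v=3\sqrt2\pi/16$. In (13) we may take $y_1=0.26$, since $J(0.26)>5.003$. Then $Q<3.744\cdot10^{-4}$ and $\varkappa<1.000075$.

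In the other direction, let $\nu$ put mass $1-p$ at $y=1$ and mass $p=0.0015$ at $y=1/5$. Then $V(\nu)=(1-0.8p)v$, and $B(\nu)$ is the supremum over $z>0$ of
$$\Phi(z)=\frac{(1-p)z}{(1+z)^2}+\frac{pz}{(z+1/625)^2}.$$
For $z\le0.01$ we have $\Phi\le0.01+625p/4<1/4$. For larger $z$, bounding the second term by $p/z$ gives
$$\Phi(z)-\frac{1+3p}4\le\frac{p(1-z)}z-\frac{(1-p)(1-z)^2}{4(1+z)^2}.$$
The right side is nonpositive for $z\ge1$. It is also nonpositive on $[0.01,0.9]$, where $z(1-z)/(1+z)^2>0.009>4p/(1-p)$. On $[0.9,1]$ it is at most
$$\max_t\big[pt/0.9-(1-p)t^2/16\big]<5p^2.$$
Therefore
$$\varkappa^{-5}\le(1+3p+20p^2)(1-0.8p)^4<0.99974,$$
so $\varkappa>1.00005$. Multiplying both bounds by $\kappa_{\rm fix}=0.923587\ldots$ gives the bounds on $\kappa_{\rm sel}$.

For averages, (14) has
$$v_-=\frac{43}{60}+\frac{3[\pi-2\log(1+\sqrt2)]}{16\sqrt2}-\frac18>0.7744,$$
whence $\kappa_{\rm av}\le[8\sqrt2/(15v_-)]^{4/5}<0.980$.

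Finally, take $H=0.9h_1+0.1h_{1/3}$ and $z=x^4$. By the arithmetic-geometric mean inequality,
$$1-H=\frac{z(z+1/9)}{(z+1/9)^2+64z/81}\le\frac9{16}\sqrt z.$$
Partial fractions give $\int h_1h_{1/3}=13v/30$, so $\int H^2=1337v/1500$. By (3), the best dilation of $H$ has efficiency at least
$$\kappa_{\rm fix}\big[(81/64)(1337/1500)^4\big]^{-1/5}=0.96601\ldots\qquad\square$$

**2.5. Proof of Theorem 3.** By Lemmas 1–3, only the decay of the atoms remains to be found. Let $\Delta>1$ and
$$\delta=1-\tau-\beta=\frac{2m-2s-1}{2m}.$$
We work on the logarithmic scale. Let $\tilde\mu$ and $\tilde\nu$ be the images of $v^{-1}a^{-\beta}\mu(da)$ and $B^{-1}b^{-\tau}\nu(db)$ under the logarithm. Denote their atoms by $\tilde a_j=2m\log x_j$ and $\tilde b_k$. By (7) and (10) with $q=0$,
$$\tilde F(w):=\frac{F(e^w)}{Be^{\tau w}}=1-\int K_1(w-t)\,\tilde\nu(dt),\qquad\tilde G(w):=\frac{G(e^w)}{ve^{\beta w}}=1-\int K_2(t-w)\,\tilde\mu(dt),$$
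where
$$K_1(w)=\frac{e^{(2-\tau)w}}{(1+e^w)^2},\qquad K_2(w)=\frac{e^{\beta w}(1+2e^w)}{(1+e^w)^2}.$$
These kernels and their derivatives decay exponentially as $\operatorname{Re}w\to\pm\infty$. For imaginary $\zeta$, their transforms $\hat K(\zeta)=\int K(t)e^{\zeta t}dt$ are beta integrals:
$$\hat K_1(\zeta)=\frac{\pi(1-\tau+\zeta)}{\sin\pi(1-\tau+\zeta)},\qquad\hat K_2(\zeta)=\frac{\pi(1+\beta+\zeta)}{\sin\pi(\beta+\zeta)}.\tag{15}$$
Neither vanishes on the imaginary axis.

Since $\tilde F,\tilde G\ge0$ on $\mathbb R$, the masses that $\tilde\mu$ and $\tilde\nu$ give to unit intervals are uniformly bounded. Hence
$$|\tilde F(t+i\phi)|+|\tilde G(t+i\phi)|\le C(\pi-|\phi|)^{-2},\qquad|\phi|<\pi.\tag{16}$$
The functions continue meromorphically to $|\phi|<2\pi$, with double poles at $\tilde b_k\pm i\pi$ and $\tilde a_j\pm i\pi$, respectively.

On the upper side of the negative axis, $\operatorname{Im}G>0$ and $\operatorname{Im}F$ has the sign of $\sin\pi\tau$. If $\tau=1$, then $F<0$ there. Let $A_F(t),A_G(t)\in[0,2\pi)$ be the arguments of $F$ and $G$ at $e^{-t+i\pi}$. They extend continuously to the respective poles, where $A_F=\pi$ and $A_G=0$. Put
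$$D_F(t)=-\int_0^\pi\log|\tilde F(-t+i\phi)|\,d\phi,$$
define $D_G$ in the same way, and let $A=A_F+A_G$ and $D=D_F+D_G$. By (16), $D_F$ and $D_G$ are bounded below.

Given $t_n\to\infty$, move the origin to $-t_n$. Along a subsequence the measures converge vaguely to some $\tilde\mu_0,\tilde\nu_0$. The functions then converge locally uniformly in $|\phi|<\pi$ to the corresponding $\tilde F_0,\tilde G_0$, and the relations (8) pass to the limit. Call the limit *flat* if $\tilde F_0\tilde G_0\equiv0$.

**Lemma 4.** *If the limit is flat, then $D(t_n)\to\infty$ and $A(t_n)\to\pi$. Otherwise, $D(t_n)$ and the number of atoms in $[-t_n-2,-t_n+2]$ are bounded.*

*Proof.* If $\tilde F_0\equiv0$, then (15) and Wiener's Tauberian theorem show that $\tilde\nu_0$ is a positive multiple of Lebesgue measure. By (8), $\tilde G_0\equiv0$. The argument is symmetric, so in a flat limit both measures are of this form. Fatou's lemma and (16) give $D(t_n)\to\infty$. At $z=re^{i\pi}$, $r=e^{-t_n}$, we have
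$$\frac F{r^\tau}=Be^{i\pi\tau}-r^{-\tau}\int\frac{r^2\,\nu(db)}{(r-b)^2},\qquad\frac G{r^\beta}=ve^{i\pi\beta}+r^{-\beta}\int\Big[\frac{a^2}{(a-r)^2}-1\Big]\mu(da).$$
Both normalized integrals tend to $+\infty$. Indeed, their singularities are not integrable against the limiting measures, while the negative part of the second is at most $r^{-\beta}\mu(0,r]\le C$. Hence $A_F(t_n)\to\pi$ and $A_G(t_n)\to0$.

If the limit is not flat, Hurwitz's theorem bounds the number of atoms, since they are zeros of $\tilde F\tilde G$. Multiply the shifted $\tilde F\tilde G$ by the monic polynomial, of bounded degree, that cancels the poles due to these atoms. The products are analytic and uniformly bounded near the segment $[0,i\pi]$, and no limit of them vanishes identically. So the integrals of their log-moduli over this segment are bounded. The same is true of the polynomials, and thus $D(t_n)$ is bounded. $\square$

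In particular,
$$A(t)\to\pi\quad\text{whenever }t\to\infty\text{ and }D(t)\to\infty.\tag{17}$$

Let $n_a(t)$ and $n_b(t)$ count the points $\tilde a_j$ and $\tilde b_k$ exceeding $-t$. Let $N_F(t)$ and $N_G(t)$ count, with multiplicity, the zeros of $\tilde F$ and $\tilde G$ in $\{\operatorname{Re}w>-t,\ |\operatorname{Im}w|<\pi\}$. The number of zeros not forced by (8) is
$$X=N_F+N_G-2n_a-2n_b.$$
It is nonnegative and nondecreasing. It is also even, because real zeros have even order and the other zeros occur in conjugate pairs.

**Lemma 5.** *The functions $D_F,D_G$ are locally Lipschitz and, outside a discrete set,*
$$D_F'=A_F-\pi\tau+\pi(2n_b-N_F),\qquad D_G'=A_G-\pi\beta+\pi(2n_a-N_G).$$
*Consequently,*
$$D'=A-\pi+\pi\delta-\pi X.\tag{18}$$

*Proof.* The logarithmic singularities are integrable, so $D_F$ is continuous. By the Cauchy–Riemann equations, $D_F'(t)+\pi\tau$ is the increment of $\arg F$ along the upper half of the circle $|z|=e^{-t}$. For large radii this increment equals $A_F(t)$, because $F\sim Bz^\tau$. As the radius decreases, the difference between the increment and $A_F$ changes only when a zero or a pole is crossed. It drops by $2\pi$ for each conjugate pair of zeros and by $\pi l$ at a positive zero of order $l$. It rises by $2\pi$ at each double pole on the negative axis. The proof for $G$ is the same. $\square$

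*The case $\delta<0$.* By (17) and (18), $D'<0$ whenever $t$ and $D(t)$ are large enough. Hence $D$ is bounded as $t\to\infty$. By Lemma 4 there are no flat limits, and the number of atoms in a unit interval is bounded.

It remains to bound the gaps between the $\tilde a_j$. If they were unbounded, a limit centered at the midpoints of growing gaps would have $\tilde\mu_0=0$ and $\tilde G_0\equiv1$. Since $\tilde G(\tilde b_k)=0$, the union of the two sets of atoms would then have unbounded gaps too.

Take a limit centered at the right endpoints of the latter gaps. Both limiting measures are carried by $[0,\infty)$, and $\tilde F_0(0)\tilde G_0(0)=0$. Thus one of the measures is nonzero, and by (8) so is the other. But the support of $\tilde\nu_0$ then has a least point, contradicting the observation after Lemma 3. Therefore $-\tilde a_j\asymp j$.

*The case $\delta>0$.* Here the first task is to exclude a bounded $D$.

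**Lemma 6.** *If $\delta>0$, a flat limit exists.*

*Proof.* By (15), the ratio
$$\varrho(\zeta)=\frac{\hat K_2(\zeta)}{\hat K_1(\zeta)}=\frac{(1+\beta+\zeta)\sin\pi(\beta+\delta+\zeta)}{(\beta+\delta+\zeta)\sin\pi(\beta+\zeta)}$$
is meromorphic and bounded away from the points $\zeta_l=l-\beta$, $l\in\mathbb Z$. There it has at most simple poles, with residues
$$c_l=\frac{\sin\pi\delta}\pi\cdot\frac{l+1}{l+\delta}.$$
Since $0<\delta<1$, all $c_l$ are nonnegative and $c_0>0$. The Mittag-Leffler expansion gives
$$-\zeta\varrho(\zeta)=-\zeta\varrho(0)+\sum_lc_l\frac{\zeta^2}{\zeta_l(\zeta_l-\zeta)}.$$
The last fraction is the multiplier of the operator
$$T_lK(t)=\int_0^\infty K(t-r/\zeta_l)e^{-r}dr-K(t)+\frac{K'(t)}{\zeta_l}=\frac1{\zeta_l^2}\int_0^\infty K''(t-r/\zeta_l)e^{-r}dr.$$
Therefore $K_2'=\varrho(0)K_1'+\sum_lc_lT_lK_1$. Because $\sum c_l\zeta_l^{-2}<\infty$, this identity may be convolved termwise with $\tilde\nu$.

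The function $K_1*\tilde\nu=1-\tilde F$ has a global maximum at each $\tilde a_j$. Its derivative vanishes there, and its image under every $T_l$ is nonpositive there. Keeping only $l=0$, we get
$$\int K_2'(\tilde a_j-t)\,\tilde\nu(dt)\le-c_0\int_0^\infty\tilde F(\tilde a_j+r/\beta)e^{-r}dr.\tag{19}$$
If there is no flat limit, the right side is at most $-c'<0$, uniformly in $j$.

On the other hand, $\tilde G'(\tilde b_k)=0$ means that
$$\int K_2'(t-\tilde b_k)\,\tilde\mu(dt)=0.\tag{20}$$
Integrate (19) against $\tilde\mu$ and (20) against $\tilde\nu$, both over $[-T,\infty)$, and subtract. On the left only pairs of atoms on opposite sides of $-T$ remain. Their contribution is bounded uniformly in $T$, by the exponential decay of $K_2'$. Hence $\tilde\mu$ is finite, and $\tilde G(t)\to1$ as $t\to-\infty$. This contradicts $\tilde G(\tilde b_k)=0$. $\square$

Since $\tau<1$, we have $A\le2\pi$. If $X$ were ever positive, (18) would give $D'\le-\pi(\tau+\beta)$ from then on, although $D$ is bounded below. Thus $X\equiv0$.

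By (17) and (18), $D'\ge\pi\delta/2$ whenever $t$ and $D(t)$ are large enough. Lemmas 4 and 6 provide such a $t$. Hence $D\to\infty$, and using (17) once more we obtain
$$D(t)\sim\pi\delta t,\qquad t\to\infty.\tag{21}$$

We finally convert (21) into a count of atoms. Put $U=\log|\tilde F\tilde G|$, and let $(p_l)$ list all the $\tilde a_j$ and $\tilde b_k$. As $X=0$, the zeros of $\tilde F\tilde G$ in the strip consist of one double zero for each entry of this list.

Take a smooth compactly supported $\chi\ge0$ and set $\eta(t)=\chi(-t/T)$. Green's formula with the test function $\eta(t)(\pi^2-\phi^2)/2$, which vanishes on the boundary of the strip, gives
$$\pi^3\sum_l\eta(p_l)=\int\eta(t)D(-t)\,dt+\pi\int\eta(t)U(t+i\pi)\,dt+\frac14\iint_{|\phi|<\pi}\eta''(t)(\pi^2-\phi^2)U\,d\phi\,dt.\tag{22}$$
We have $D(t)\to0$ as $t\to-\infty$. So, by (21), the first term on the right is $\pi\delta T^2\int_0^\infty r\chi(r)dr+o(T^2)$.

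By (16) and (21), $\int|U(t+i\phi)|d\phi=O(T)$ for $|t|=O(T)$, so the third term is $O(1)$. The same estimate gives, for each such $t$, a point with $0<\phi<1/2$ where $U\ge-CT$. Jensen's formula in the disc of radius two around this point shows that $[t-\frac12,t+\frac12]$ contains $O(T)$ of the $p_l$.

On the boundary, $|\tilde F\tilde G|\ge\sin\pi\tau\,\sin\pi\beta>0$, while the form of the kernels gives
$$|\tilde F\tilde G(t+i\pi)|^{1/6}\le C+C\sum_{l:\,|t-p_l|<1}|t-p_l|^{-2/3}.$$
The right side has integral $O(T^2)$ over the support of $\eta$. By concavity of the logarithm, the second term in (22) is $O(T\log T)$.

Approximating the indicator of $[-1,1]$ by functions $\chi$ from above and below, we conclude that
$$n_a(T)+n_b(T)\sim\frac{\delta T^2}{2\pi^2}.$$
Moreover, $D_G(T)=O(T)$, and Lemma 5 with $N_G=2n_b$ gives $\int_0^T(n_a-n_b)\,dt=O(T)$. Hence $\int_0^Tn_a\,dt\sim\delta T^3/(12\pi^2)$. Since $n_a$ is monotone, $n_a(T)\sim\delta T^2/(4\pi^2)$. Equivalently,
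$$2m\log(1/x_j)\sim2\pi\sqrt{j/\delta},$$
which is the asserted formula. $\square$

## References

[1] P. C. Bellec and D. Yang, *The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers*. In: *Proc. 37th Intern. Conf. Machine Learning*, 2020; arXiv:1905.12517.

[2] Y. Cao and Y. Golubev, *On oracle inequalities related to smoothing splines*, Math. Methods Statist., **15** (2006), 398–414.

[3] C. K. Carter, G. K. Eagleson, and B. W. Silverman, *A comparison of the Reinsch and Speckman splines*, Biometrika, **79** (1992), 81–91.

[4] E. Chernousova, Yu. Golubev, and E. Krymova, *Ordered smoothers with exponential weighting*, Electron. J. Statist., **7** (2013), 2395–2419.

[5] A. Demmler and C. Reinsch, *Oscillation matrices with spline smoothing*, Numer. Math., **24** (1975), 375–382.

[6] D. L. Donoho, R. C. Liu, and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist., **18** (1990), 1416–1437.

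[7] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA, **39** (1953), 42–47.

[8] M. N. Ghosh, *Uniform approximation of minimax point estimates*, Ann. Math. Statist., **35** (1964), 1031–1047.

[9] Yu. Golubev and W. Härdle, *On adaptive smoothing in partial linear models*, Math. Methods Statist., **11** (2002), 98–117.

[10] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, *Competitive randomized algorithms for nonuniform problems*, Algorithmica, **11** (1994), 542–571.

[11] A. Kneip, *Ordered linear smoothers*, Ann. Statist., **22** (1994), 835–866.

[12] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., **11** (1964), 11–14.

[13] M. Nussbaum, *Spline smoothing in regression models and asymptotic efficiency in $L_2$*, Ann. Statist., **13** (1985), 984–997.

[14] M. S. Pinsker, *Optimal filtering of square integrable signals in Gaussian white noise*, Problems Inform. Transmission, **16** (1980), 120–133.

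[15] P. Speckman, *Spline smoothing and optimal rates of convergence in nonparametric regression models*, Ann. Statist., **13** (1985), 970–983.

[16] H. Stahl, *Best uniform rational approximation of $x^\alpha$ on $[0,1]$*, Acta Math., **190** (2003), 241–306.
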